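\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\NAT}{\mathbb{N}}
\newcommand{\qge}{\sqsupseteq}
\newcommand{\nqge}{\not\sqsupseteq}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\qgets}[1]{\xleftarrow{\,#1\,}}

\title{Qualification Constraints over an Unknown Domain: Undecidability and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Qualification Constraints over an Unknown Domain}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The scheme $QLP(\D)$ of Qualified Logic Programming is generic in its qualification domain $\D$, but each implementation relies on a constraint solver for a particular $\D$. We ask whether constraint solving can be generic as well. The input is a finite set of inequalities and negated inequalities between terms built from unknowns, $\bot$, $\top$, attenuation and greatest lower bounds, and the question is whether it has a solution in \emph{some} qualification domain. For the original axioms of Rodr\'iguez-Artalejo and Romero-D\'iaz we prove that this is undecidable, already with six unknowns, and also when the domain must be finite. Two features are jointly responsible: attenuation must be strictly decreasing, and two values above $\bot$ may attenuate to $\bot$. If the second feature is excluded, the problem is \textsc{ExpTime}-complete. If the first is dropped, it is \textsc{Ackermann}-complete, with or without the second. The undecidability carries over to a redundancy problem for recursion-free propositional programs whose domain and attenuation values are unknown.
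\end{abstract}

\section{Introduction}\label{Introduction}

Attaching degrees to the clauses of a logic program is an old idea. In van Emden's Quantitative Logic Programming \cite{VE86}, the degree of a clause's head is the product of an attenuation factor and the least degree found in its body. Rodr\'iguez-Artalejo and Romero-D\'iaz \cite{RR08} isolated the properties of product and minimum on which this rests. They obtained the axioms of \emph{qualification domains}, and a scheme $QLP(\D)$ whose semantics and resolution procedure work for every domain $\D$.

The axioms changed in subsequent work. Originally, attenuation was required to be \emph{strict}: $d\circ e\sqsubset e$ whenever $d,e\notin\{\bot,\top\}$. Structures lacking this property appear in \cite{CRR08} as \emph{quasi} qualification domains. In \cite{CRR14} strictness is no longer required, and a domain is called \emph{stable} if values above $\bot$ never attenuate to $\bot$. Throughout this development, qualification constraints are solved in one domain at a time, usually by translation into real arithmetic. Programs with unknown weights have also been studied, with the aim of tuning them \cite{MPV16}.

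We are interested in what can be decided when the domain itself is unknown. A designer may want certain clauses to be redundant and certain goals to be solvable, and ask whether any instance of the scheme meets these demands. Dually, a program transformer may ask whether one relation between attenuation values follows from others in every instance. Both need to know whether a finite system of constraints has a solution in some domain. For constraints built from attenuation and greatest lower bounds, the two operations used by resolution, we settle this question for all four versions of the axioms:

\begin{center}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|c|c}
 & stability not required & stability required\\ \hline
strictness required & undecidable & \textsc{ExpTime}-complete\\
strictness not required & \textsc{Ackermann}-complete & \textsc{Ackermann}-complete
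\end{tabular}
\end{center}

\noindent The first row contains our main results, and its left entry concerns the domains of \cite{RR08}. The second row adapts known techniques from substructural logic. Comparing the rows shows that strictness acts in opposite directions. It turns a problem that is not primitive recursive into an exponential one in the presence of stability, and into an undecidable one otherwise.

Section~\ref{Domains} defines the domains and the problem. Section~\ref{Semantics} builds domains out of constraints. Section~\ref{Solving} states the classification and describes the main reduction, and Section~\ref{Programs} applies it to programs. Section~\ref{Conclusions} compares our results and techniques with earlier ones. The longer proofs are in Appendix~\ref{Proofs}.

\section{Domains and Constraints}\label{Domains}

A \emph{quasi domain} is a structure $\D=\langle D,\sqsubseteq,\bot,\top,\circ\rangle$ with the following properties:
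\begin{enumerate}
\item $\langle D,\sqsubseteq\rangle$ is a lattice with least element $\bot$ and greatest element $\top\neq\bot$. Greatest lower bounds ($glb$s) are written $\sqcap$.
\item The \emph{attenuation} $\circ$ is associative and commutative, and it satisfies $d\circ\top=d$, $d\circ\bot=\bot$ and $d\circ(e\sqcap e')=(d\circ e)\sqcap(d\circ e')$.
\end{enumerate}
It follows that $\circ$ is monotonic and that $d\circ e\sqsubseteq d\sqcap e$. A quasi domain is
\begin{itemize}
\item \emph{strict} if $d\circ e=e$ implies $d=\top$ or $e=\bot$;
\item \emph{stable} if $d\circ e=\bot$ implies $d=\bot$ or $e=\bot$.
\end{itemize}
Strictness is equivalent to axiom 2(d) of \cite{RR08}, because the implication holds automatically when $d$ or $e$ is an extreme point. Following \cite{RR08}, we reserve the name \emph{qualification domain} for strict quasi domains.

\smallskip\noindent\textbf{Certainties and Weights:} $\U=\langle[0,1],\le,0,1,\times\rangle$ and $\W=\langle[0,\infty],\ge,\infty,0,+\rangle$ are stable qualification domains. In $\W$, $glb$s are maxima.

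\noindent\textbf{Bounded Weights:} For $n\ge1$, let $\W_n$ be like $\W$, but with values $0,\ldots,n,\infty$ and with every sum above $n$ replaced by $\infty$. It is strict and not stable.

\noindent\textbf{Certainties under Minimum:} Replacing $\times$ by $\min$ in $\U$ gives a quasi domain $\U'$ that is stable and not strict.

\smallskip
Closure under cartesian products, asserted in \cite[Prop.~1]{RR08}, holds for quasi domains but fails for strict ones: $(1,0)\circ(1,0)=(1,0)$ in $\U\times\U$. We do not use products.

\emph{Terms} are built from variables, $\bot$ and $\top$ by means of $\circ$ and $\sqcap$. A \emph{constraint} has the form $\tau\qge\tau'$ or $\tau\nqge\tau'$ for terms $\tau,\tau'$, and those of the second form are called \emph{negative}. A \emph{system} is a finite set of constraints. Systems can express the threshold constraints $\alpha\circ W\qge\beta$ and the defining constraints $W=d\circ\bigsqcap\{W_1,\ldots,W_k\}$ of \cite{RR08}, with $\alpha,\beta,d$ now unknown, and also the failure of a threshold test. We do not restrict systems to the admissible sets that resolution produces.

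A \emph{valuation} $\omega$ maps variables to elements of a domain, and $\tau\omega$ denotes the value of $\tau$. It is \emph{proper} if no variable is mapped to $\bot$ or $\top$. It is a \emph{solution} of a system if it satisfies all of its constraints.

\begin{definition}[Generic Satisfiability]
For a class $\K$ of quasi domains, $\SAT(\K)$ is the problem of deciding whether a given system has a solution in some member of $\K$.
\end{definition}

From now on we write $\circ$ inside terms as juxtaposition. Powers are only abbreviations, and the size of a system is measured with all terms written out.

\begin{example}\label{exSystems}\hfill
\begin{enumerate}
\item The constraint $x^2\qge x$ has a proper solution in $\U'$, but in no qualification domain.
\item The constraint $x^3\qge x^2$ has a proper solution in $\W_1$, but in no stable qualification domain.
\item The constraints $tx\qge x\sqcap y$ and $ty\qge x\sqcap y$ imply $t(x\sqcap y)=x\sqcap y$. In a qualification domain they are therefore incompatible with $t\nqge\top$ and $\bot\nqge x\sqcap y$. \qed
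\end{enumerate}
\end{example}

\section{Semantics of Constraint Systems}\label{Semantics}

\subsection{Rules and Closed Sets}

Fix a finite set $X$ of variables. A \emph{monomial} is an element of the free commutative monoid on $X$, and the empty monomial $1$ stands for $\top$. A \emph{rule} is a constraint
\[u\qge v_1\sqcap\cdots\sqcap v_k\qquad(k\ge1)\]
whose \emph{conclusion} $u$ and \emph{premises} $v_i$ are monomials.

A system is \emph{flat} if it consists of rules with $k\le2$ and monomials of degree at most $2$, constraints $\bot\qge x$, and constraints $x\nqge y$, where $x,y$ are variables. Naming each subterm by a variable makes any system flat, in polynomial time and without changing the domains in which it is solvable. For instance, $x=y\sqcap z$ is expressed by $x\qge y\sqcap z$, $y\qge x$ and $z\qge x$.

\begin{definition}[Closed Sets]
Let $R$ be a set of rules. A set $I$ of monomials is \emph{closed} if it is nonempty, contains all divisors of its members, and satisfies
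\[mv_1,\ldots,mv_k\in I\ \Longrightarrow\ mu\in I\]
for every rule $u\qge v_1\sqcap\cdots\sqcap v_k$ of $R$ and every monomial $m$. The least closed set containing $S$ is written $\cl{S}$.
\end{definition}

\begin{lemma}[Soundness]\label{lemSound}
Let $\omega$ solve $R$ in a quasi domain, and let $S$ be a finite nonempty set of monomials. Then $m\omega\qge(\bigsqcap S)\omega$ for all $m\in\cl{S}$.
\end{lemma}
\begin{proof}
The monomials $m$ satisfying the inequality include $S$. They are closed under divisors because $d\circ e\sqsubseteq e$, and under the rules because $(mu)\omega\qge m\omega\circ\bigsqcap_i v_i\omega=\bigsqcap_i(mv_i)\omega$. \qed
\end{proof}

\subsection{Domains of Closed Sets}

The domains needed in our proofs come from one construction, a variant of the usual algebra of closed subsets of a monoid \cite{GJKO07}. Call a nonempty family $\F$ of closed sets \emph{hereditary} if it contains every closed subset of each of its members. Order $\F$ by reverse inclusion and add a new least element $\bot$. Put $[S]=\cl{S}$ if $\cl{S}\in\F$, and $[S]=\bot$ otherwise. For $I,J\in\F$ define $I\circ J=[IJ]$, where $IJ=\{mm'\mid m\in I,\ m'\in J\}$, and let $\bot$ be absorbing. We call the resulting structure $\D_\F$.

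\begin{proposition}\label{propModel}
For hereditary $\F$, the structure $\D_\F$ is a quasi domain with $\top=\cl{1}$. Moreover:
\begin{enumerate}
\item The \emph{canonical valuation} $\gamma:x\mapsto[x]$ solves $R$, and $(\bigsqcap S)\gamma=[S]$ for every finite nonempty set $S$ of monomials.
\item $\D_\F$ is strict if all members of $\F$ are finite.
\item $\D_\F$ is stable if $\cl{IJ}\in\F$ for all $I,J\in\F$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $S,T$ be nonempty. The set $\{m\mid mT\subseteq\cl{ST}\}$ is closed and contains $S$, so $\cl{\cl{S}T}=\cl{ST}$. Also $\cl{\cl{S}\cup T}=\cl{S\cup T}$. Hence the operations $\cl{IJ}$ and $\cl{I\cup J}$ on all closed sets inherit associativity, commutativity and distributivity from product and union of sets, and $\cl{1}$ is a unit.

Both $\cl{IJ}$ and $\cl{I\cup J}$ contain $I$ and $J$. By heredity, they lie outside $\F$ as soon as $I$ or $J$ does. The laws therefore survive when all closed sets outside $\F$ are identified with the absorbing element $\bot$. The order is a lattice order, with least upper bound $I\cap J$ and $glb$ $[I\cup J]$. Thus $\D_\F$ is a quasi domain.

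The two identities above give $(\bigsqcap S)\gamma=[S]$. Each rule holds under $\gamma$ because $u\in\cl{v_1,\ldots,v_k}$. For (2), suppose $I\circ J=J\ne\bot$ and $I\neq\top$. Then $I\in\F$, and $I$ contains some $m\ne1$. Since $mJ\subseteq J$, the set $J$ is infinite. Item (3) is immediate. \qed
\end{proof}

\section{Constraint Solving over an Unknown Domain}\label{Solving}

\subsection{Qualification Domains}\label{secUndec}

A \emph{two-counter machine} $M$ has a finite set $Q$ of states, with an initial state $q_0$ and halting states $q_{\rm acc}$ and $q_{\rm rej}$. Every non-halting state carries exactly one instruction, of one of two kinds, where $i\in\{1,2\}$:
\begin{itemize}
\item $\mathtt{inc}(i,q')$: increment counter $i$ and go to $q'$;
\item $\mathtt{test}(i,q',q'')$: if counter $i$ is positive, decrement it and go to $q'$; otherwise go to $q''$.
\end{itemize}
The computation starts with both counters at zero. We may assume that $q_0$ carries an increment and that no instruction leads to $q_0$.

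\begin{theorem}[Undecidability]\label{thmUndec}
From a two-counter machine $M$ one can compute a system $\Delta_M$ in six variables such that:
\begin{enumerate}
\item if $M$ accepts, $\Delta_M$ has no solution in any qualification domain;
\item if $M$ rejects, $\Delta_M$ has a proper solution in a finite qualification domain.
\end{enumerate}
Hence $\SAT(\K)$ is undecidable for every class $\K$ of qualification domains that contains all the finite ones. It is $\Pi^0_1$-complete for the class of all qualification domains, and $\Sigma^0_1$-complete for the class of finite ones.
\end{theorem}

In particular, some systems are solvable in an infinite qualification domain but in no finite one. The theorem also covers the domains in which threshold pruning always stops a loop $p\qgets{d}p$ with $d\ne\top$, that is, in which for all $d\ne\top$ and $\beta\ne\bot$ some power satisfies $d^k\nqge\beta$. Finite qualification domains have this property, since the powers of $d$ descend to $\bot$.

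We now define $\Delta_M$. Its variables are $a,b,c_0,c_1,c_2,t$. The \emph{labels} are the states of $M$ and five more symbols $g,s,z_0,z_1,z_2$. Number them $0,\ldots,\ell$ and identify the $j$-th label with the monomial $a^jb^{\ell-j}$, so that no label divides another. The set $R_M$ consists of the rules below. In (R3), (R4) and (R6), the indices $i\ne j$ range over $\{0,1,2\}$.
\begin{align*}
&\text{(R1)}& q'c_i&\qge qc_0, & g&\qge q\sqcap z_0 &&\text{if $q$ carries }\mathtt{inc}(i,q');\\
&\text{(R2)}& q'c_0&\qge qc_i, & q''&\qge q\sqcap z_i &&\text{if $q$ carries }\mathtt{test}(i,q',q'');\\
&\text{(R3)}& gc_i&\qge gc_j, & q_{\rm acc}c_i&\qge q_{\rm acc}c_j;\\
&\text{(R4)}& sc_0&\qge s\sqcap g, & z_ic_j&\qge z_i\sqcap g;\\
&\text{(R5)}& q_0&\qge s;\\
&\text{(R6)}& q_0t&\qge q_0\sqcap q_{\rm acc}, & z_it&\qge z_i\sqcap q_{\rm acc}.
\end{align*}
With $F=\{s,z_0,z_1,z_2\}$, we put
\[\Delta_M=R_M\cup\{\,t\nqge\top,\ \ \bot\nqge\textstyle\bigsqcap F\,\}.\]

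The exponents of $c_1,c_2$ are the counters, and the exponent of $c_0$ is a budget that pays for increments. Rules (R1) and (R2) run the machine, and $g$ signals an exhausted budget. A monomial $z_iw$ certifies that $c_i$ does not occur in $w$. Testing for zero through a second premise is the idea of Lincoln et al.\ \cite{LMSS92}. Their way of supplying certificates would require the rules $z_ic_j\qge z_i$, which under strictness force $c_j=\top$ or $z_i=\bot$. We supply them on demand instead: whenever the budget runs out, (R4) raises it by one and produces the certificates of the next degree. Restarting with a growing budget is a device from Mayr's work on lossy counter machines \cite{May03}.

If $M$ accepts, (R6) reproduces everything the accepting run started from, multiplied by $t$. This gives the situation of Example~\ref{exSystems}(3), for a $glb$ whose size depends on the space used by $M$. If $M$ rejects, closure under divisors may still produce faulty accepting runs, but each of them loses degree, and $\cl{F}$ stays finite.

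\subsection{Stable Qualification Domains}

An equation $d\circ e=e$ with $d\neq\top$ is harmless if $e=\bot$. In a stable domain no combination of proper values is $\bot$, and this allows all such equations to be ruled out at once by linear algebra.

A \emph{weighting} of a set $R$ of rules is a solution in $\W$ with values in $\NAT$. In other words, it is a map $\lambda:X\to\NAT$, extended additively to monomials, such that $\lambda(u)\le\max_i\lambda(v_i)$ for every rule.

\begin{theorem}[Weightings]\label{thmWeights}
For a finite set $R$ of rules over $X$, the following are equivalent:
\begin{enumerate}
\item[a.] $R$ has a proper solution in a stable qualification domain.
\item[b.] For each $x\in X$ there is a weighting $\lambda_x$ of $R$ with $\lambda_x(x)>0$.
\item[c.] $\cl{S}$ is finite for every finite set $S$ of monomials.
\end{enumerate}
The weightings in (b) can be chosen with bit size polynomial in the size of $R$ and $X$.
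\end{theorem}

\begin{example}
One weighting may not serve for all variables. The rule $xy\qge x\sqcap y$ has no proper solution in $\W$, where it reads $x+y\le\max(x,y)$. The weightings $(1,0)$ and $(0,1)$ show that it has one in some other stable qualification domain. \qed
\end{example}

Weightings settle the existence of proper solutions, and they also confine the closed sets to boxes of exponential size. Negative constraints are then decided by exploring these boxes, and the resulting complexity is optimal.

\begin{theorem}[Stable Domains]\label{thmStable}
For the class $\K$ of stable qualification domains, $\SAT(\K)$ is \textsc{ExpTime}-complete.
\end{theorem}

\subsection{Quasi Domains}

Without strictness, infinite closed sets cause no harm, and satisfiability amounts to non-membership in a closed set. As in \cite{LS15}, \textsc{Ackermann} is the class of problems solvable in time $\mathrm{Ack}(p(n))$ for some primitive recursive $p$, and completeness refers to primitive recursive reductions.

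\begin{theorem}[Quasi Domains]\label{thmQuasi}
If $\K$ is the class of all quasi domains, or the class of all stable quasi domains, then $\SAT(\K)$ is \textsc{Ackermann}-complete.
\end{theorem}

\section{Programs with Unknown Attenuation Values}\label{Programs}

A \emph{program pattern} is a finite recursion-free set of propositional clauses $A\qgets{\alpha}A_1,\ldots,A_k$, where each $\alpha$ is a variable or $\top$. A proper valuation in $\D$ turns it into a $QLP(\D)$ program. The least model of this program consists of the annotated atoms $A\,\sharp\,d$, with $d\ne\bot$, that can be derived as follows: from $A_i\,\sharp\,d_i$ for $1\le i\le k$, a clause yields $A\,\sharp\,d$ whenever $d\sqsubseteq\alpha\circ\bigsqcap_i d_i$ \cite{RR08}. We use the same definition over quasi domains.

The \emph{redundancy problem} for $\K$ takes patterns $\Prog\subseteq\Prog'$ and an atom $A$. It asks for a domain in $\K$ and a proper valuation under which $\Prog$ and $\Prog'$ have the same least model, and this model contains $A\,\sharp\,d$ for some $d$.

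\begin{corollary}\label{corPrograms}
The redundancy problem is undecidable, already for patterns with six variables, for every class of qualification domains that contains all the finite ones. It is decidable for the three classes of Theorems~\ref{thmStable} and~\ref{thmQuasi}.
\end{corollary}
\begin{proof}
Each atom has finitely many unannotated proof trees. Give each tree the term $\alpha\circ\bigsqcap_i\tau_i$, where $\alpha$ labels its last clause and the $\tau_i$ are the terms of its subtrees. By induction, $A\,\sharp\,d$ is derivable iff $\bot\ne d\sqsubseteq\tau\omega$ for the term $\tau$ of some tree for $A$. So the two least models agree iff every tree of $\Prog'$ either has value $\bot$, or has a value below or equal to that of a tree of $\Prog$ for the same atom. The whole question is thus a Boolean combination of constraints, and its disjunctive normal form gives finitely many instances of $\SAT(\K)$.

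For undecidability, take an atom $A_m$ for each divisor $m$ of a monomial of $\Delta_M$. Put in $\Prog$ the fact $A_1\qgets{\top}$ and, for each $m\ne1$, one clause $A_m\qgets{x}A_{m'}$ with $m=xm'$. The only tree for $A_m$ has value $m\omega$. For each rule $r=(u\qge v_1\sqcap\cdots\sqcap v_k)$ of $R_M$, add $C_r\qgets{\top}A_u$. Finally add $A\qgets{\top}A_s,A_{z_0},A_{z_1},A_{z_2}$.

Let $\Prog'$ extend $\Prog$ by the clauses $C_r\qgets{\top}A_{v_1},\ldots,A_{v_k}$. The least models agree iff $\omega$ solves $R_M$, and $A$ is derivable iff $(\bigsqcap F)\omega\ne\bot$. The valuations sought are therefore exactly the proper solutions of $\Delta_M$. By Theorem~\ref{thmUndec}, a decision procedure would separate accepting from rejecting machines, which is impossible. \qed
\end{proof}

\section{Conclusions and Future Work}\label{Conclusions}

We have classified the satisfiability of qualification constraints over an unknown domain for four versions of the axioms. Under the original axioms no generic solver exists. This does not affect resolution in a fixed domain such as $\U$ or $\W$, but it limits automatic reasoning about all instances of the scheme. Of the four classes, the stable qualification domains are the easiest to reason about, and they include the three basic domains of \cite{RR08}.

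The closest undecidability result we know is that of Gurevich and Lewis \cite{GL84}. They prove an inseparability theorem for cancellation semigroups with zero, whose axioms include $xy=x\Rightarrow x=0$. Their semigroups are not commutative, whereas attenuation is. In the commutative setting, the machines of \cite{LMSS92} give undecidable word problems for semilattice-ordered monoids, and Galatos and St.~John \cite{GS22} extend this to many equationally defined classes. Our situation is different because the equational axioms alone give a decidable problem, by Theorem~\ref{thmQuasi}. The law $d\circ e\sqsubseteq e$ makes the simulation lossy, and undecidability arises only because strictness forbids a loop without losses. In this respect Theorem~\ref{thmUndec} is akin to the undecidability of boundedness for lossy counter machines \cite{May03}. Those machines have built-in zero tests, whereas here the run must create and reproduce its own zero tests.

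Strictness together with stability is a form of the classical condition of being integrally closed. Gil-F\'erez, Lauridsen and Metcalfe \cite{GLM20} use a homomorphism onto a lattice-ordered group to decide the equational theory of integrally closed residuated lattices. We use the same kind of homomorphism for constraints under arbitrary finite hypotheses, in a commutative language without residuals. The implication from (a) to (b) in Theorem~\ref{thmWeights} is also closely related to the tropical Nullstellensatz of Jo\'o and Mincheva \cite{JM18}. What we add is its use to bound closed sets, and the resulting exact complexity. For Theorem~\ref{thmQuasi} we claim no new method: its proof follows Urquhart \cite{Urq99} and Lazi\'c and Schmitz \cite{LS15}.

Two questions remain open. The first is the least number of variables for which Theorem~\ref{thmUndec} holds. The second concerns constraints that also mention least upper bounds. Our lower bounds persist for them, but we do not know whether the problem for stable qualification domains stays decidable.

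\appendix
\section{Appendix: Proofs of the Theorems}\label{Proofs}

\subsection{Proof of the Undecidability Theorem}

Closed sets refer here to $R_M$. The letter $w$ always denotes a monomial in $c_0,c_1,c_2$, and $|w|$ is its degree. For $N\in\NAT$, the \emph{$N$-run} is the sequence of monomials that starts at $q_0c_0^N$ and continues from $qw$ as follows:
\begin{itemize}
\item If $q$ carries $\mathtt{inc}(i,q')$, the next monomial is $q'c_iw/c_0$ when $c_0\mid w$. Otherwise it is $gw$, the run stops, and we say that it \emph{overflows}.
\item If $q$ carries $\mathtt{test}(i,q',q'')$, the next monomial is $q'c_0w/c_i$ when $c_i\mid w$, and $q''w$ otherwise.
\item If $q$ is a halting state, the run stops.
\end{itemize}
Along the $N$-run we have $|w|=N$, and the exponents of $c_1,c_2$ follow the computation of $M$ until a possible overflow.

Suppose that $M$ halts, and let $B$ be the greatest sum of the two counters in its computation. Then $B\ge1$. The $N$-run overflows if $N<B$, and it reaches the halting state of $M$ if $N\ge B$. Put
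\[Z_N=\{z_iw\ :\ 0\le i\le2,\ |w|=N,\ c_i\nmid w\},\qquad Y_N=\{q_0c_0^N\}\cup Z_N.\]

\begin{lemma}[Acceptance]\label{lemAccept}
If $M$ accepts, then $Y_B\subseteq\cl{F}$ and $tY_B\subseteq\cl{Y_B}$.
\end{lemma}
\begin{proof}
Each step of the $N$-run applies a rule from (R1) or (R2), and the second premise, if there is one, is supplied by $Z_N$. So the whole run lies in $\cl{Y_N}$. Rules (R3) can replace any $c_j$ by any $c_i$. Hence, for all $w$ with $|w|=N$,
\begin{equation}\label{eqAll}
gw\in\cl{Y_N}\ \text{ if }N<B,\qquad q_{\rm acc}w\in\cl{Y_N}\ \text{ if }N=B.
\end{equation}

We show by induction on $N\le B$ that $\{sc_0^N\}\cup Z_N\subseteq\cl{F}$. By (R5), this implies $Y_N\subseteq\cl{F}$. For $N=0$ the set in question is $F$. If the claim holds for $N<B$, then (\ref{eqAll}) gives $gw\in\cl{F}$ for all $w$ of degree $N$. The first rule of (R4) yields $sc_0^{N+1}$. Every member of $Z_{N+1}$ has the form $z_iwc_j$ with $z_iw\in Z_N$ and $j\neq i$, so the second rule of (R4) yields it.

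Finally, $\cl{Y_B}$ contains $q_{\rm acc}w$ for all $w$ of degree $B$, so (R6) gives $tY_B\subseteq\cl{Y_B}$. \qed
\end{proof}

\begin{lemma}[Rejection]\label{lemReject}
If $M$ rejects, some finite closed set contains $F$ and all six variables.
\end{lemma}
\begin{proof}
For a label $p$, call $|w|+k$ the \emph{height} of $pwt^k$. Let $G$ consist of the monomials $pwt^k$ that satisfy the condition listed for their label:
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l@{\quad}l}
$p=s$: & $k=0$, $w$ is a power of $c_0$, and $|w|\le B$;\\
$p=z_i$: & height $\le B+1$, and $c_i\nmid w$;\\
$p=g$: & height $\le B$, and $|w|<B$;\\
$p=q_0$: & height $\le B$, and $w$ is a power of $c_0$;\\
$p\in Q\setminus\{q_0\}$: & height $<B$, or height $=B$ and $pw$ lies on the $|w|$-run.
\end{tabular}
\end{center}
The set $G$ is finite, and removing a factor $c_j$ or $t$ from a member gives a member. We record two facts.
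\begin{itemize}
\item[(i)] If $q\in Q$ and $qwt^k\in G$, then its height is at most $B$, and in case of equality $qw$ lies on the $|w|$-run. For $q=q_0$ this holds because $q_0c_0^{|w|}$ starts that run.
\item[(ii)] $q_{\rm acc}wt^k\in G$ iff its height is less than $B$. Indeed, no $N$-run reaches $q_{\rm acc}$.
\end{itemize}

Let $I$ be the set of divisors of members of $G$. Since $B\ge1$, every label is in $G$, and so are $z_0t$ and the $z_ic_j$ with $j\neq i$. Thus $I$ contains $F$ and all variables. It remains to check that $I$ is closed under the rules.

Suppose that $mv\in I$ for all premises $v$ of a rule. Each premise has degree $\ell$ in $a,b$, and each member of $I$ has degree at most $\ell$ in $a,b$. Hence $m=wt^k$ for some $w$ and $k$. Moreover, $mv$ divides a member of $G$ with the same label, so $mv\in G$. We show in each case that $mu\in G$ for the conclusion $u$.

\begin{description}
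\item[(R1) and (R2), conclusion with label in $Q$.] Let $v$ be the premise with label $q$. Then $mu$ has the same height as $mv$, and its label is not $q_0$. If this height is less than $B$, we are done. Otherwise, by (i), $wv$ lies on the $N$-run, where $N$ is its degree in $c_0,c_1,c_2$. The next monomial of that run is $wu$. For the rule $q''\qge q\sqcap z_i$, this uses that $z_iwt^k\in G$ forces $c_i\nmid w$. So $mu\in G$.

\item[(R1), conclusion $g$.] Here $qwt^k,z_0wt^k\in G$ and $q$ carries an increment. Thus $|w|+k\le B$ and $c_0\nmid w$. If $|w|=B$, then by (i) $qw$ lies on the $B$-run, which would overflow at the next step. That run does not overflow, so $|w|<B$ and $gwt^k\in G$.

\item[(R3).] For the labels $g$ and $q_{\rm acc}$, membership in $G$ depends only on the degree in $c_0,c_1,c_2$ and on the exponent of $t$, by the table and by (ii). These rules change neither.

\item[(R4).] From $gwt^k\in G$ we get $|w|<B$ and $|w|+k\le B$. If also $swt^k\in G$, then $k=0$ and $w$ is a power of $c_0$, so $sc_0w\in G$. If also $z_iwt^k\in G$, then $z_ic_jwt^k$ has height at most $B+1$ and no factor $c_i$, so it is in $G$.

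\item[(R5).] The condition for $s$ implies the condition for $q_0$.

\item[(R6).] By (ii), $|w|+k<B$. So $mu$ has height at most $B$, and it inherits the required condition on $w$ from the first premise. \qed
\end{description}
\end{proof}

\subsubsection{Proof (of Theorem~\ref{thmUndec}).}
Suppose that $M$ accepts and that $\omega$ solves $\Delta_M$ in a qualification domain. Put $e=(\bigsqcap Y_B)\omega$. Lemmas~\ref{lemSound} and~\ref{lemAccept} give
\[e\qge(\textstyle\bigsqcap F)\omega\ne\bot\qquad\text{and}\qquad t\omega\circ e=(\bigsqcap tY_B)\omega\qge e.\]
Hence $t\omega\circ e=e$ with $e\neq\bot$ and $t\omega\ne\top$, contradicting strictness.

Suppose that $M$ rejects. Let $\F$ be the family of closed subsets of the set given by Lemma~\ref{lemReject}. By Proposition~\ref{propModel}, $\D_\F$ is a finite qualification domain, $\gamma$ solves $R_M$, and neither $\bigsqcap F$ nor any variable has value $\bot$. No premise of $R_M$ equals $1$, so $\top=\cl{1}=\{1\}$, and no variable has value $\top$. Thus $\gamma$ is a proper solution of $\Delta_M$.

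Two-counter machines effectively simulate Turing machines \cite{Min67}, so the accepting and the rejecting machines form an effectively inseparable pair \cite{Rog67}. This gives undecidability for each class $\K$ in the statement.

Now consider the set of systems solvable in no qualification domain and the set of those solvable in a finite one. The first is recursively enumerable because the axioms are finitely many first-order sentences, and the second by exhaustive search. They are disjoint, and by our reduction they are effectively inseparable. Both members of such a pair are creative, hence $\Sigma^0_1$-complete \cite{Rog67}. \qed

\subsection{Proof of the Weightings Theorem}

We use the classical fact that every abelian lattice-ordered group is a subdirect product of totally ordered abelian groups \cite[Ch.~XIII]{Bir67}.

\begin{lemma}[Separation]\label{lemGroup}
Let $\D$ be a stable qualification domain, $E=D\setminus\{\bot\}$, and $d_0\in E\setminus\{\top\}$. There is a map $h$ from $E$ to the non-negative elements of a totally ordered abelian group such that $h(d_0)>0$ and
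\[h(d\circ e)=h(d)+h(e),\qquad h(d\sqcap e)=\max(h(d),h(e)).\]
\end{lemma}
\begin{proof}
By stability $E$ is closed under $\circ$, and it is closed under $\sqcap$ because $d\sqcap e\qge d\circ e$. Let $\Gamma$ be the group of fractions of $(E,\circ)$, in which $d/e=d'/e'$ iff $d\circ e'\circ y=d'\circ e\circ y$ for some $y\in E$. Define
\[d/e\sqcap d'/e'=\bigl((d\circ e')\sqcap(d'\circ e)\bigr)/(e\circ e').\]
Replacing $(d,e)$ by $(d\circ y,e\circ y)$ multiplies both parts of the result by $y$, by distributivity. Such replacements generate equality of fractions, so the operation is well defined.

On a common denominator it reads $d/e\sqcap d'/e=(d\sqcap d')/e$. It is therefore a semilattice operation over which the product distributes, and $\Gamma$ is an abelian lattice-ordered group. The map $d\mapsto d/\top$ preserves $\circ$ and $\sqcap$. By strictness, $d_0/\top$ is not the identity of $\Gamma$.

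Compose this map with a projection onto a totally ordered factor in which $d_0/\top$ is not the identity. Write that factor additively and reverse its order. The resulting map $h$ satisfies both equations, $h(\top)=0$ and $h(d_0)\ne0$. Finally, $h(d)=h(d\sqcap\top)=\max(h(d),0)\ge0$. \qed
\end{proof}

\subsubsection{Proof (of Theorem~\ref{thmWeights}).}
For $x\in X$ and a choice $\sigma$ of one premise $v_r$ in each rule $r$, consider the following linear system in the unknowns $\lambda(y)$, where $u_r$ is the conclusion of $r$:
\[L(x,\sigma):\qquad \lambda(y)\ge0\ \ (y\in X),\qquad \lambda(v_r)-\lambda(u_r)\ge0\ \ (r\in R),\qquad\lambda(x)\ge1.\]
The weightings with $\lambda(x)>0$ are exactly the integer solutions of these systems, as $\sigma$ varies. If $L(x,\sigma)$ has a rational solution, it has one of polynomial bit size \cite[Ch.~10]{Sch86}, and clearing denominators gives an integer one of polynomial bit size. This proves the last sentence of the theorem.

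\paragraph{(a) implies (b).} Let $\omega$ be a proper solution and $x\in X$. Apply Lemma~\ref{lemGroup} with $d_0=x\omega$, and let $\sigma$ choose in each rule a premise $v$ maximizing $h(v\omega)$. At the point $y\mapsto h(y\omega)$, all the forms $\lambda(y)$ and $\lambda(v_r)-\lambda(u_r)$ are non-negative, and $\lambda(x)$ is positive.

If $L(x,\sigma)$ had no rational solution, Farkas' lemma would express $-n\lambda(x)$, for some integer $n\ge1$, as a combination of those forms with non-negative integer coefficients. Evaluating this identity in the ordered group would give $-n\,h(x\omega)\ge0$, a contradiction.

\paragraph{(b) implies (c).} We may assume $S\ne\emptyset$. Let $m\in\cl{S}$. By Lemma~\ref{lemSound} applied in $\W$,
\begin{equation}\label{eqBox}
(\text{exponent of $x$ in $m$})\ \le\ \lambda_x(m)\ \le\ \max_{m'\in S}\lambda_x(m').
\end{equation}
Since this holds for each $x\in X$, the set $\cl{S}$ is finite.

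\paragraph{(c) implies (a).} Let $\F$ be the family of all finite closed sets. By (c) and Proposition~\ref{propModel}, $\D_\F$ is a stable qualification domain, $\gamma$ solves $R$, and $m\gamma=\cl{m}\ne\bot$ for all $m$. If $x\gamma=\top$, then $x^k\gamma=\top$ for all $k$, so the finite set $\cl{1}$ would contain all powers of $x$. Hence $\gamma$ is proper. \qed

\subsection{Proof of the Stable Domains Theorem}

\begin{lemma}[Negative Constraints]\label{lemNeg}
Let $R$ be a finite set of rules, and let $m_j,m_j'$ be finitely many monomials. The system $R\cup\{m_j\nqge m_j'\}_j$ has a proper solution in a stable qualification domain iff $R$ satisfies condition (b) of Theorem~\ref{thmWeights} and $m_j\notin\cl{m'_j}$ for all $j$.
\end{lemma}
\begin{proof}
Necessity follows from Theorem~\ref{thmWeights} and Lemma~\ref{lemSound}. For sufficiency, take the domain of finite closed sets from the preceding proof. There $m\gamma\qge m'\gamma$ means $\cl{m}\subseteq\cl{m'}$, that is, $m\in\cl{m'}$. \qed
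\end{proof}

\subsubsection{Proof (of Theorem~\ref{thmStable}).}
\emph{Upper bound.} Flatten the system, and try every choice of the set $X_\bot$ of variables with value $\bot$. In a stable quasi domain, a term has value $\bot$ iff it contains $\bot$ or a variable of $X_\bot$. So the truth value of each constraint containing such a symbol is already determined. Discard the choice if one of these constraints is false, and delete them otherwise. What remains is a \emph{residual system} of rules and constraints $x\nqge y$, to be solved with values other than $\bot$.

Next try every choice of the remaining variables with value $\top$, and replace them by $1$. The original system is solvable iff one of these exponentially many systems has a proper solution.

Lemma~\ref{lemNeg} applies to each of them, with all $m_j,m'_j$ of degree at most $1$. Condition (b) is checked by solving the exponentially many linear systems $L(x,\sigma)$. If it holds, then (\ref{eqBox}) bounds all exponents occurring in $\cl{m'_j}$ by $2^{p(n)}$, where $n$ is the size of the flat system and $p$ is a polynomial. So $\cl{m_j'}$ has at most $(2^{p(n)}+1)^n$ members. It is computed in exponential time by repeatedly adding divisors and conclusions of rules.

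\smallskip\noindent\emph{Lower bound.} \textsc{ExpTime} equals alternating polynomial space \cite{CKS81}. Take an alternating machine and an input, with the head confined to $n$ tape cells, where $n$ is polynomial in the input length. We may assume that every non-halting state has two transitions for each symbol, and that there is a single accepting final configuration. Call a configuration \emph{winning} if the machine accepts from it.

Represent the configuration with state $q$, head position $j$ and tape $\alpha_1\cdots\alpha_n$ by the monomial $x_{j,q}\,y_{1,\alpha_1}\cdots y_{n,\alpha_n}$, of degree $n+1$. Let $m_{\rm in}$ and $m_{\rm acc}$ represent the initial and the accepting configuration. For $u=x_{j,q}\,y_{j,\alpha}$ with $q$ non-halting, let $v_1,v_2$ be the monomials $x_{j',q'}\,y_{j,\alpha'}$ that result from the two transitions. Put in $R$ the rules $u\qge v_1$ and $u\qge v_2$ if $q$ is existential, and the rule $u\qge v_1\sqcap v_2$ if $q$ is universal.

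By induction on accepting computation trees, every winning configuration lies in $\cl{m_{\rm acc}}$. Conversely, the winning configurations together with all monomials of degree at most $n$ form a closed set. Indeed, the rules preserve degree, and if $mv_i$ is a configuration, then $mu$ is a configuration with successors $mv_1$ and $mv_2$. Therefore the machine accepts iff $m_{\rm in}\in\cl{m_{\rm acc}}$.

The constant map $1$ is a weighting of $R$, so (b) holds. By Lemmas~\ref{lemSound} and~\ref{lemNeg}, the system $R\cup\{m_{\rm in}\nqge m_{\rm acc}\}$ is solvable in a stable qualification domain iff the machine does not accept. Since \textsc{ExpTime} is closed under complement, the problem is \textsc{ExpTime}-hard. \qed

\subsection{Proof of the Quasi Domains Theorem}

We use two known results. The first is a bound for Dickson's Lemma \cite{FFSS11}; see also \cite[Sect.~7]{LS15}. If $m_0,m_1,\ldots$ are monomials in $n$ variables, $m_j$ has degree at most $2j+1$, and no member divides a later one, then the length of the sequence is at most $\mathrm{Ack}(p(n))$ for a fixed primitive recursive $p$.

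The second concerns \emph{lossy counter machines}. These are nondeterministic machines with any number of counters and with increment, decrement and zero-test transitions, whose counters may also decrease spontaneously. It is \textsc{Ackermann}-hard to decide whether such a machine can get from one given configuration to another \cite{Sch10}.

\begin{lemma}[Membership]\label{lemMember}
Given finitely many rules whose monomials have degree at most $2$, and monomials $m,m'$ of degree at most $1$, deciding whether $m\in\cl{m'}$ is in \textsc{Ackermann}.
\end{lemma}
\begin{proof}
Write $f\!:\!u$ for $f/\gcd(f,u)$. Let $I_0$ be the set of divisors of $m'$. Obtain $I_{h+1}$ by adding to $I_h$ every $f$ for which some rule $u\qge v_1\sqcap\cdots\sqcap v_k$ has all $(f\!:\!u)v_i$ in $I_h$. Each $I_h$ is closed under divisors, since $f\mid f'$ implies $(f\!:\!u)\mid(f'\!:\!u)$. The union of the $I_h$ is closed under the rules because $(fu)\!:\!u=f$, and it is contained in $\cl{m'}$ because $f$ divides $(f\!:\!u)u$. So it equals $\cl{m'}$.

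Let the \emph{rank} of $f\in\cl{m'}$ be the least $h$ with $f\in I_h$. Then $m\in\cl{m'}$ iff there is a finite tree with root $m$ and leaves in $I_0$, in which the children of each inner node $f$ are the monomials $(f\!:\!u)v_i$ of some rule. The tree can be chosen with ranks strictly decreasing along its branches. Since $f\mid f'$ implies that the rank of $f$ is at most that of $f'$, no node then divides one of its descendants.

A node at depth $j$ has degree at most $2j+1$, so the depth is at most $\mathrm{Ack}(p(n))$. Exhaustive search to this depth stays within \textsc{Ackermann}. \qed
\end{proof}

\subsubsection{Proof (of Theorem~\ref{thmQuasi}).}
\emph{Upper bound for stable quasi domains.} Pass to the residual systems, as in the proof of Theorem~\ref{thmStable}. A residual system has a solution avoiding $\bot$ iff $x\notin\cl{y}$ for each of its constraints $x\nqge y$. Necessity is Lemma~\ref{lemSound}, and sufficiency is Proposition~\ref{propModel} for the family of all closed sets. Now apply Lemma~\ref{lemMember}.

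\smallskip\noindent\emph{Upper bound for all quasi domains.} Flatten the system, and add $\bot\qge o$ for a fresh variable $o$. For each constraint $\bot\qge z$, add the rules $zx\qge z$ for all variables $x$. These rules hold in every solution, and they make $\cl{z}$ the set of all monomials.

The system is solvable iff $o\notin\cl{1}$ and $x\notin\cl{y}$ for each constraint $x\nqge y$. Necessity is again Lemma~\ref{lemSound}. For sufficiency, let $\F$ consist of the closed sets other than the set of all monomials. It contains $\cl{1}$ and is hereditary. The valuation $\gamma$ solves the rules and each constraint $\bot\qge z$. If $x\notin\cl{y}$, then $y\gamma=\cl{y}$, while $x\gamma$ is either $\bot$ or a set not contained in $\cl{y}$. So $\gamma$ also solves the negative constraints. Lemma~\ref{lemMember} gives the bound.

\smallskip\noindent\emph{Lower bound.} Given a lossy counter machine, take a variable for each state and variables $c_i,z_i$ for each counter $i$. Configurations are monomials $qw$, with $w$ a monomial in the $c_i$. For a transition from $q$ to $q'$ on counter $i$, take the rule $q'c_i\qge q$ for an increment, $q'\qge qc_i$ for a decrement, and $q'\qge q\sqcap z_i$ for a zero test. Add $z_ic_j\qge z_i$ for all $j\neq i$, and call the set of these rules $R$. Let $S$ consist of the initial configuration and all the $z_i$.

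Then $\cl{S}$ is the set of divisors of the reachable configurations and of the monomials $z_iw$ with $c_i\nmid w$. All of these are generated by the rules, with losses corresponding to taking divisors. They also form a closed set, because a configuration dividing a reachable one is reachable, and because the premise $z_iw$ is available only when counter $i$ is zero.

Let $m$ be the target configuration. If it is reachable, Lemma~\ref{lemSound} shows that $R\cup\{m\nqge\bigsqcap S\}$ has no solution in any quasi domain. If it is not, Proposition~\ref{propModel} for the family of all closed sets gives a solution in a stable quasi domain. Since \textsc{Ackermann} is closed under complement, both problems are \textsc{Ackermann}-hard. \qed

\end{document}
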